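# ON THE EXACTNESS OF THE QUARTIC REFORMULATION OF THE GENERALIZED COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander, and Santos reformulated the generalized complementarity problem on a polyhedral cone as a box-constrained minimization problem, whose stationary points are solutions under a positive definiteness hypothesis. We ask how far this hypothesis can be weakened. A condition that allows indefinite matrices is shown to suffice. For affine problems on a proper polyhedral cone it is also necessary, if the conclusion is required for every constant term and every list of inequalities defining the cone. Unique solvability for all constant terms is insufficient on every nonsimplicial proper polyhedral cone. For nonsingular affine problems that are feasible for all constant terms on a smooth proper cone of dimension at least three, no choice of fine polyhedral approximations avoids the condition. On cones over regular $q$-gons, described by unit normals, a problem with a unique solution can have at least a constant times $q^2$ nonglobal local minimizers.

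**Key words.** box-constrained optimization, complementarity, polyhedral approximation

**AMS subject classifications.** 90C33, 90C26, 90C30

## 1. Introduction.

Let $F,G:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, let $\mathcal K$ be a closed convex cone, and let $\mathcal K^\circ=\{u\mid\langle u,v\rangle\ge0\ \forall v\in\mathcal K\}$. The generalized nonlinear complementarity problem (GNCP) asks for $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad\langle F(x),G(x)\rangle=0.\tag{1}$$

For $\mathcal K=\{v\mid Av\ge0,\ Bv=0\}$ and $\rho>0$, the *quartic approach* of Andreani, Friedlander, and Santos [1] replaces (1) by

$$\begin{aligned}&\min\ f=\|AF(x)-z\|^2+\|BF(x)\|^2+\|G(x)-A^T\lambda-B^T\nu\|^2+\rho\langle z,\lambda\rangle^2\\&\text{subject to } z\ge0,\ \lambda\ge0.\end{aligned}\tag{2}$$

They prove that a stationary point solves (1) if $H=G'(x)[F'(x)]^{-1}$ is positive definite in the null space of $B$. On the orthant it is enough that $H$ be a row-sufficient $S$-matrix, which covers all matrices whose linear problems are always uniquely solvable. They also experiment with cones over regular polygons and propose approximating general cones by polyhedral ones.

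Our question is which nonmonotone problems the quartic approach can handle beyond the orthant, particularly on such approximations. The answer is given by two conditions:

* **(C1)** If $Bv=0$ and $\langle v,Hv\rangle<0$, then $v\in\mathcal K\cup-\mathcal K$.
* **(C2)** If $v\in\mathcal K$ and $-H^Tv\in\mathcal K^\circ$, then $v=0$.

They are sufficient for nonlinear problems on every polyhedral cone (Theorem 1). For a proper polyhedral cone they form the weakest hypothesis on $H$ that works for every choice of $A$ (Theorem 3). Unique solvability cannot replace them on any nonsimplicial one (Theorem 4).

Our main results concern approximations of a smooth proper cone with $n\ge3$. If (C1) fails, then for suitable affine data all fine approximations with unit rows have many local minimizers whose complementarity gap stays bounded away from zero (Theorem 6). If $H$ is nonsingular and satisfies (C2), there are arbitrarily fine approximations without spurious stationary points if and only if (C1) holds (Theorem 8). Here the rows may be placed and scaled freely.

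For general cones, positive definiteness is also the hypothesis of Tseng, Yamashita, and Fukushima [11]. Sufficient conditions for a different merit function on polyhedral cones were given by Wang, Ma, and Zhang [12].

Cottle, Pang, and Venkateswaran [4] characterized row sufficiency through the stationary points of a quadratic program, and Gowda [6] generalized this to the extended linear complementarity problem. Simply constrained reformulations of that problem are studied in [2, 10]. The proof of Theorem 1 uses the sign argument of these papers and of [1]. The converses in [4, 6], however, vary the right-hand sides of all the constraints. In our setting the inequalities of the cone remain homogeneous, so only $n$ parameters are free, however many rows $A$ has.

Condition (C1) is related to positive subdefiniteness [5], which requires $H^Tv$, rather than $v$, to be unisigned when $\langle v,Hv\rangle<0$. To our knowledge, its role in (2) and the converse results below are new.

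Section 2 treats a fixed polyhedral cone, and section 3 treats approximations. Three-dimensional examples are given in section 4, and open questions in section 5.

**Notation.** A closed convex cone is *proper* if it is pointed and has nonempty interior. For such cones $B$ is omitted, in (C1) as well. We write $\mathcal K_A=\{v\mid Av\ge0\}$ and call $A$ a *description* of $\mathcal K_A$. Its rows $a_i$ are assumed nonzero, and $\hat a=a/\|a\|$ is the *direction* of $a$. We abbreviate $\mathcal K\cup-\mathcal K$ by $\pm\mathcal K$.

## 2. Equivalence results.

At a feasible point of (2) where $F'(x)$ is nonsingular, put

$$w=AF(x)-z,\quad u=BF(x),\quad v=G(x)-A^T\lambda-B^T\nu,\quad\theta=\langle z,\lambda\rangle,\quad t=\rho\theta.$$

The point is stationary if and only if

$$H^Tv+A^Tw+B^Tu=0,\qquad Bv=0,\tag{3}$$

$$\mu:=tz-Av\ge0,\qquad\gamma:=t\lambda-w\ge0,\qquad\langle\mu,\lambda\rangle=\langle\gamma,z\rangle=0.\tag{4}$$

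These relations imply

$$w_i(Av)_i=t^2z_i\lambda_i+\mu_i\gamma_i\ge0,\qquad\langle v,Hv\rangle=-\langle w,Av\rangle\le-\rho^2\theta^3.\tag{5}$$

**THEOREM 1.** *Let $(x,z,\lambda,\nu)$ be a stationary point of (2). If $F'(x)$ is nonsingular and $H=G'(x)[F'(x)]^{-1}$ satisfies (C1) and (C2), then $f=0$ at this point and $x$ solves (1).*

*Proof.* Suppose that $\theta>0$. By (5), $\langle v,Hv\rangle<0$ and $Av\ne0$. Relations (3) and (5) are unchanged if we change the sign of $(v,w,u)$, so by (C1) we may assume $Av\ge0$.

Vectors of $\ker B$ near $v$ are not in $-\mathcal K$, so by (C1) they are in $\mathcal K$. Hence a row with $\langle a_i,v\rangle=0$ vanishes on $\ker B$ and belongs to the range of $B^T$. For all other rows, (5) gives $w_i\ge0$. Thus $-H^Tv\in\mathcal K^\circ$ by (3), contradicting (C2).

Therefore $\theta=0$, and (4) gives $Av\le0$, $w\le0$, and $\langle w,z\rangle=0$. By (3), $-v\in\mathcal K$ and $H^Tv\in\mathcal K^\circ$, so (C2) yields $v=0$. Multiplying the first equation of (3) by $F(x)$, we obtain

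$$0=\langle w,w+z\rangle+\|u\|^2=\|w\|^2+\|u\|^2.$$

So $f=0$, which implies (1). ∎

Positive definiteness in $\ker B$ implies both conditions, so Theorem 1 contains [1, Theorem 2]. The counterexample in [1, section 3] has $H=0$ at its stationary point and violates (C2).

*Example.* Every proper cone with $n\ge2$ admits indefinite matrices satisfying both conditions. Take distinct unit vectors $e\in\operatorname{int}\mathcal K$ and $y\in\mathcal K$. For small $\delta>0$, the matrix $S=I-(1+\delta)ee^T$ satisfies (C1) and $\langle y,Sy\rangle>0$. Choose $p\in\operatorname{int}\mathcal K^\circ$ with $\langle p,y\rangle=\langle y,Sy\rangle$, and put

$$r=p-Sy,\qquad H=S+ry^T-yr^T.$$

Then $H$ satisfies (C1), and $Hy=p$ implies (C2). However, $\langle e,He\rangle=-\delta$, so $H$ is not even copositive on $\mathcal K$.

From now on we consider the affine problem

$$F(x)=x,\qquad G(x)=Hx+c.\tag{6}$$

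**DEFINITION 1.** *A stationary point or local minimizer $(x,z,\lambda)$ of (2) is* spurious *if $x$ does not solve (1). The pair $(A,H)$ is* exact *if there is no spurious stationary point for any $c\in\mathbb R^n$.*

Exactness does not depend on $\rho$, because for $\sigma>0$

$$f_{\sigma c,\rho}(\sigma x,\sigma z,\sigma\lambda)=\sigma^2f_{c,\sigma^2\rho}(x,z,\lambda).\tag{7}$$

The next lemma produces local minimizers from a line along which $n-1$ of the constraint hyperplanes meet. We shall apply it to lines that are not edges of the cone.

**LEMMA 2.** *Let $J$ index $n-1$ linearly independent rows of $A$, all orthogonal to $v$. Given $\bar x$, let $N=\{i\notin J\mid\langle a_i,\bar x\rangle\le0\}$. Assume that $\langle a_i,v\rangle<0$ for all $i\in N$, that $\langle a_{i_0},\bar x\rangle<0$ for some $i_0\in N$, and that*

$$H^Tv+\sum_{i\in J\cup N}\langle a_i,\bar x\rangle a_i=0.\tag{8}$$

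*Put $c=v-H\bar x+\sum_{j\in J}a_j$. Then (2) has a spurious local minimizer for all large $\rho$, with $x$-component tending to $\bar x$ as $\rho\to\infty$.*

*Proof.* Set $(\bar z_j,\bar\lambda_j)=(0,1)$ for $j\in J$, and $(\bar z_i,\bar\lambda_i)=(\max\{\langle a_i,\bar x\rangle,0\},0)$ otherwise. Write $f=h+\rho\theta^2$.

In a small closed ball $U$ around $(\bar x,\bar z,\bar\lambda)$, a feasible point with $\theta=0$ has $z_j=0$ on $J$ and $\lambda_i=0$ outside $J\cup N$. Let $\Delta$ denote increments from the center. For such a point, (8) gives

$$\Delta h=2\sum_{i\in N}\big(|\langle a_i,\bar x\rangle|z_i+|\langle a_i,v\rangle|\lambda_i\big)+\|A\Delta x-\Delta z\|^2+\|H\Delta x-A^T\Delta\lambda\|^2.$$

If $\Delta h\le0$, all terms vanish. Then $\lambda_i=0$ on $N$, $z_{i_0}=0$, and $\Delta x$ is orthogonal to the rows in $J\cup\{i_0\}$. These rows form a basis, since $\langle a_{i_0},v\rangle\neq0$. Hence $\Delta x=0$, and then $\Delta z=0$ and $\Delta\lambda=0$.

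Now minimize $f$ over the feasible points of $U$. The minimum is at most $h(\bar x,\bar z,\bar\lambda)$. As $\rho\to\infty$, every limit point of minimizers therefore has $\theta=0$ and $\Delta h\le0$, so it is the center. For large $\rho$ the minimizers are interior to $U$, and so they are local minimizers of (2). They are spurious because $\bar x\notin\mathcal K_A$. ∎

**THEOREM 3.** *Let $\mathcal K$ be a proper polyhedral cone. Then $(A,H)$ is exact for every description $A$ of $\mathcal K$ if and only if (C1) and (C2) hold.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, fix a description $A$.

Suppose that (C2) fails, so that $-H^Tv=A^T\beta$ with $0\ne v\in\mathcal K$ and $\beta\ge0$. The piecewise quadratic function $\frac12\|\min\{Ax,0\}\|^2+\langle\beta,Ax\rangle$ is bounded below, so by the Frank–Wolfe theorem it has a minimizer $x$. There $w=\min\{Ax,0\}$ satisfies $A^Tw=H^Tv$. For $c=-v-Hx$, the point $(x,\max\{Ax,0\},0)$ satisfies (3) and (4), with residuals $w$ and $-v$. It is spurious because $Hx+c=-v\notin\mathcal K^\circ$.

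Suppose that (C1) fails at $v$. Since $v\notin\pm\mathcal K$, the hyperplane $v^\perp$ meets $\operatorname{int}\mathcal K^\circ$, and so it has a basis $p_1,\dots,p_{n-1}$ in $\operatorname{int}\mathcal K^\circ$. Fix $e\in\operatorname{int}\mathcal K$ and take the $p_j$ so long that

$$b=H^Tv+\sum_j\langle p_j,e\rangle p_j\in\operatorname{int}\mathcal K^\circ.$$

As $\langle b,v\rangle<0$, there is $\tau>0$ such that $\bar x=e+\tau v$ satisfies $\langle b,\bar x\rangle<0$. For small $\varepsilon>0$, the vector $b'=b+\varepsilon^2A^T\min\{A\bar x,0\}$ lies in $\mathcal K^\circ$ and satisfies $\langle b',\bar x\rangle<0$.

Describe $\mathcal K$ by the rows $\varepsilon a_i$, the $p_j$, and $b'/|\langle b',\bar x\rangle|^{1/2}$, and let $J$ index the $p_j$. Then (8) holds. All rows are positive on $e$, so those that are nonpositive on $\bar x$ are negative on $v$. Lemma 2 applies. ∎

*Remark.* Both conditions are easy to test on a proper polyhedral cone. By separation, (C2) means that $Hy\in\operatorname{int}\mathcal K^\circ$ for some $y\in\mathcal K$. If $H$ is not positive semidefinite, (C1) means that $H$ is positive semidefinite on every $a_i^\perp$ and that an eigenvector for the least eigenvalue of $H+H^T$ lies in $\mathcal K$. Indeed, the first requirement makes $\{v\mid\langle v,Hv\rangle<0\}$ a pair of opposite convex cones that meet no $a_i^\perp$.

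The proof of Theorem 3 uses redundant inequalities. One might hope that, without them, unique solvability would suffice, as it does on the orthant. To decide this we use Robinson's theorem [8]: on a proper polyhedral cone, (1) with data (6) has exactly one solution for every $c$ if and only if

$$\det(Z^THZ)>0\tag{9}$$

whenever the columns of $Z$ are an orthonormal basis of the span of a nonzero face, including the cone itself.

**THEOREM 4.** *Let $\mathcal K_A$ be proper. If $A$ is square, then (9) implies that $(A,H)$ is exact. If $\mathcal K_A$ is not simplicial, there are $H$ satisfying (9) and $c$ such that (2) has a spurious local minimizer for all large $\rho$.*

*Proof.* If $A$ is square, $M=A^{-T}HA^{-1}$ is a $P$-matrix by (9). At a stationary point $w=-M^TAv$. A $P$-matrix reverses the sign of no nonzero vector [3], so (5) gives $v=0$, $w=0$, and $\theta=0$.

Let $\mathcal K=\mathcal K_A$ be nonsimplicial. Any $n$ independent rows define a simplicial cone strictly containing $\mathcal K$. One of its unit edge vectors $v$ lies outside $\pm\mathcal K$. Let $J$ index the $n-1$ chosen rows orthogonal to $v$.

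The half-line from an interior point of $\mathcal K$ in direction $v$ leaves $\mathcal K$ at a point $x_0$. The set $N$ of rows active at $x_0$ is nonempty, and $\langle a_i,v\rangle<0$ on $N$. Put

$$g=\sum_{j\in J}\langle a_j,x_0\rangle a_j,\qquad b=-\sum_{i\in N}\langle a_i,v\rangle a_i.$$

Then $g\perp v$. Moreover, $g$ is positive on $\mathcal K\setminus\{0\}$, since its coefficients are positive and $\mathcal K\cap\mathbb Rv=\{0\}$.

Consider the affine space of skew-symmetric matrices $\Omega$ with $\Omega v=g$. The associated form can be prescribed freely on any complement of $\mathbb Rv$. Let $V$ be the span of a nonzero face. If $v\notin V$, the restriction of the form to $V$ is arbitrary. If $v\in V$, the only constraint is that its contraction with $v$ be the nonzero functional $g|_V$. In both cases the restriction can have the maximal rank $2\lfloor\dim V/2\rfloor$.

Fix a generic $\Omega$, so that the rank is maximal for all faces. For odd $\dim V$, the kernel of the restriction is spanned by a unit vector $\omega_V$. It is not parallel to $v$, because $g|_V\ne0$. Choose $\kappa$ so large that $S=bv^T+\kappa(I-vv^T)$ satisfies $\langle\omega_V,S\omega_V\rangle>0$ for these finitely many vectors, and define

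$$H=\Omega+\varepsilon S^T.$$

As $\varepsilon\downarrow0$, the determinant in (9) has a positive limit when $\dim V$ is even. When $\dim V$ is odd, it equals $\varepsilon C_V\langle\omega_V,S\omega_V\rangle+O(\varepsilon^2)$, where $C_V>0$ is the determinant of the skew form on $V\cap\omega_V^\perp$. Thus (9) holds for small $\varepsilon>0$.

Finally, $H^Tv=-g+\varepsilon b$, which is (8) for $\bar x=x_0+\varepsilon v$. For small $\varepsilon$, the set $N$ is the one in Lemma 2, and that lemma completes the proof. ∎

## 3. Approximated cones.

Throughout this section $n\ge3$, and $\mathcal K$ is proper and *smooth*: for every nonzero $y\in\partial\mathcal K$, the set $\mathcal K^\circ\cap y^\perp$ is a single ray. Examples are the Lorentz cone and the $p$-norm cones with $1<p<\infty$. Let $\Sigma$ be the set of unit vectors in $\partial\mathcal K^\circ$.

We measure approximation by

$$d(\mathcal K',\mathcal K)=\max_{\|x\|\le1}|\operatorname{dist}(x,\mathcal K')-\operatorname{dist}(x,\mathcal K)|.$$

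Convergence in $d$ is the usual set convergence [9, Chapter 4]. If $\mathcal K_{A_k}\to\mathcal K$, each interior point of $\mathcal K$ is eventually interior to $\mathcal K_{A_k}$, and limits of directions of rows belong to $\mathcal K^\circ$. We often omit the index $k$ on rows.

**LEMMA 5.** *Let $\mathcal K_{A_k}\to\mathcal K$, $p\in\Sigma$, and $0\ne y\in\mathcal K\cap p^\perp$.*

(a) *If $x^k\to y$, the directions of the rows with $\langle a_i,x^k\rangle\le0$ tend uniformly to $p$.*

(b) *The vector $p$ is a limit of directions of facet-defining rows. The number of rows with direction in any given neighborhood of $p$ tends to infinity.*

*Proof.* A limit of the directions in (a) lies in $\mathcal K^\circ$ and is nonpositive on $y$. By smoothness it equals $p$.

For (b), fix $e\in\operatorname{int}\mathcal K$. For each $\delta>0$, the cone $\mathcal K_{A_k}$ eventually contains $y+\delta e$ but not $y-\delta e$. Hence it has boundary points $x^k\to y$, and (a) applies to facets through them. The last assertion follows because $\Sigma$, a topological sphere of dimension $n-2\ge1$, has no isolated points. ∎

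The constants in the following theorem do not depend on the approximation or on its number of rows.

**THEOREM 6.** *Suppose that $H$ violates (C1) on $\mathcal K$. There exist $\bar c\in\mathbb R^n$, linearly independent $p_1,\dots,p_{n-1}\in\Sigma$, and $\varepsilon,\kappa>0$ with the following property. Let $A$ have unit rows, and let*

$$d(\mathcal K_A,\mathcal K)<\varepsilon,\qquad\|c-\bar c\|<\varepsilon,\qquad\rho>1/\varepsilon.$$

*For every choice of rows with $\|a_{i_j}-p_j\|<\varepsilon$, $j=1,\dots,n-1$, problem (2) has a local minimizer such that*

$$\langle x,Hx+c\rangle\ge\kappa$$

*and $\lambda_{i_1},\dots,\lambda_{i_{n-1}}$ exceed all other components of $\lambda$. In particular, the number of spurious local minimizers tends to infinity as $\mathcal K_A\to\mathcal K$.*

*Proof.* We first construct the data. Take $v\notin\pm\mathcal K$ with $\langle v,Hv\rangle<0$. Since $\mathcal K^\circ$ is pointed, we may choose the sign of $v$ so that $H^Tv\notin\mathcal K^\circ$. The pointed cone $\mathcal K^\circ\cap v^\perp$ has dimension $n-1\ge2$. Its extreme rays therefore provide a basis $p_1,\dots,p_{n-1}\in\Sigma$ of $v^\perp$.

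By smoothness, no nonzero point of $\mathcal K$ is orthogonal to both $p_1$ and $p_2$. Hence

$$\tfrac12\sum_j\langle p_j,x\rangle^2+\langle H^Tv,x\rangle$$

is coercive on $\mathcal K$. Let $\bar x$ be a minimizer on $\mathcal K$. It is nonzero because $H^Tv\notin\mathcal K^\circ$. The gradient $b=H^Tv+\sum_j\langle p_j,\bar x\rangle p_j$ satisfies

$$b\in\mathcal K^\circ,\qquad\langle b,\bar x\rangle=0,\qquad\langle b,v\rangle=\langle v,Hv\rangle<0.\tag{10}$$

Thus $\mathcal K^\circ\cap\bar x^\perp$ is the ray through $b$. By compactness there is $\delta>0$ such that every unit vector $a\in\mathcal K^\circ$ satisfies

$$\langle a,\bar x\rangle>3\delta\quad\text{or}\quad\langle a,v\rangle<-3\delta.\tag{11}$$

Put $\bar c=v+\Lambda\sum_jp_j-H\bar x$, with $\Lambda>0$ so large that

$$2\kappa:=\langle\bar x,H\bar x+\bar c\rangle>0.$$

Define

$$\varphi(x,\ell,y)=\sum_j\langle p_j,x\rangle^2+\Big\|Hx+\bar c-\sum_j\ell_jp_j-y\Big\|^2,\qquad\bar f=\sum_j\langle p_j,\bar x\rangle^2+\|v\|^2.$$

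Expanding the squares and using (10), we get

$$\begin{aligned}\varphi(x,\ell,y)-\bar f={}&2\langle b,x\rangle-2\langle v,y\rangle+\sum_j\langle p_j,x-\bar x\rangle^2\\&+\Big\|H(x-\bar x)-\sum_j(\ell_j-\Lambda)p_j-y\Big\|^2.\end{aligned}\tag{12}$$

Fix $0<\eta<\min\{\delta,\Lambda/2\}$ with $2\eta(\|b\|+\|v\|)<\delta^2$.

Now consider arbitrary sequences $c_k\to\bar c$, $\rho_k\to\infty$, and $\mathcal K_{A_k}\to\mathcal K$, with unit rows numbered so that $a_j\to p_j$ for $j<n$. For large $k$ every row satisfies (11). Let $(x^k,z^k,\lambda^k)$ minimize $f$ over the feasible points with

$$\|x-\bar x\|\le\eta,\qquad|\lambda_j-\Lambda|\le\eta\ \ (j<n),\qquad\sum_{i\ge n}\lambda_i\le\eta.\tag{13}$$

The minimum exists because $f$ is coercive in $z$. We show that these additional constraints are eventually inactive.

For comparison, let $x$ be the projection of $\bar x$ on $\mathcal K_{A_k}$. Set $(z_j,\lambda_j)=(0,\Lambda)$ for $j<n$, and $(z_i,\lambda_i)=(\langle a_i,x\rangle,0)$ for $i\ge n$. The value of $f$ at this point tends to $\bar f$, so

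$$\limsup_k f(x^k,z^k,\lambda^k)\le\bar f.\tag{14}$$

It follows that $\theta_k=\langle z^k,\lambda^k\rangle\to0$, and hence $z^k_j\to0$ for $j<n$. Take any subsequence along which

$$x^k\to x,\qquad\lambda_j^k\to\ell_j\ \ (j<n),\qquad\sum_{i\ge n}\lambda_i^ka_i\to y,\qquad\sum_{i\ge n}\lambda_i^k\to m.$$

Then $\|y\|\le m\le\eta$. With $E_k=\sum_{i\ge n}(\langle a_i,x^k\rangle-z_i^k)^2$, we have

$$f(x^k,z^k,\lambda^k)\ge\varphi(x,\ell,y)+E_k+o(1).$$

By (12) and the choice of $\eta$, $\varphi(x,\ell,y)>\bar f-\delta^2$. So (14) gives

$$\varphi(x,\ell,y)\le\bar f,\qquad E_k<\delta^2\ \text{ for large }k.\tag{15}$$

The bound on $E_k$ has two consequences. First, $x\in\mathcal K$. Otherwise $\langle p,x\rangle<0$ for some $p\in\Sigma$, and the rows near $p$ would force $E_k\to\infty$ by Lemma 5(b).

Second, if $i\ge n$ and $\langle a_i,\bar x\rangle>3\delta$, then $\langle a_i,x^k\rangle>2\delta$, so $z_i^k>\delta$. The multipliers of these rows sum to at most $\theta_k/\delta$, which tends to zero. Applying (11) to the remaining rows, we obtain $\langle v,y\rangle\le-3\delta m$.

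All four terms on the right of (12) are therefore nonnegative, and by (15) they vanish. Thus $m=0$ and $y=0$. Also $x-\bar x$ is orthogonal to $b,p_1,\dots,p_{n-1}$, which form a basis by (10). Hence $x=\bar x$, and the last term gives $\ell_j=\Lambda$.

The subsequence was arbitrary, so (13) holds strictly for large $k$. Consequently $(x^k,z^k,\lambda^k)$ is a local minimizer of (2). Its complementarity gap tends to $2\kappa$, and its first $n-1$ multipliers exceed the others because $\eta<\Lambda/2$.

If no $\varepsilon$ had the stated property, counterexamples for $\varepsilon=1/k$ would contradict what we have just proved. Different choices of rows give different minimizers, so the last assertion follows from Lemma 5(b). ∎

*Remark.* By (7), any fixed $\rho>0$ is covered after multiplying $c$ by a large constant independent of $A$.

Rescaling the rows changes $f$ without changing the cone. We next show that, for nonsingular $H$, rescaling cannot restore exactness.

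**LEMMA 7.** *Let $H$ be nonsingular and $x\notin\partial\mathcal K_A$. Let $J$ index a nonempty set of rows that are positive on $x$, and put*

$$N=\{i\mid\langle a_i,x\rangle\le0\},\qquad r=\sum_{i\in J\cup N}\langle a_i,x\rangle a_i,\qquad\tilde v=-H^{-T}r.$$

*If $\langle a_i,\tilde v\rangle$ is positive on $J$ and negative on $N$, then $(A,H)$ is not exact.*

*Proof.* For large $t$, define $v_t$ by

$$\Big(H^T-t^{-1}\sum_{j\in J}a_ja_j^T\Big)v_t=-r.$$

Then $v_t\to\tilde v$ as $t\to\infty$. Put

$$z_j=\langle a_j,v_t\rangle/t,\qquad\lambda_j=(\langle a_j,x\rangle-z_j)/t\qquad(j\in J),$$

and $(z_i,\lambda_i)=(\max\{\langle a_i,x\rangle,0\},0)$ otherwise. Let $c=v_t+A^T\lambda-Hx$.

Equation (3) holds by the definition of $v_t$. For large $t$, both $z_j$ and $\lambda_j$ are positive on $J$, where $\mu_j=\gamma_j=0$. Outside $J$ we have $\mu_i>0$ and $\gamma_i=\max\{-\langle a_i,x\rangle,0\}$. So (4) holds, and the point is stationary for $\rho=t/\langle z,\lambda\rangle$.

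If $x\notin\mathcal K_A$, the point is spurious. If $x$ is interior, it is also spurious for large $t$, since $Hx+c\to\tilde v\ne0$. ∎

Condition (C2) says that $\mathcal K^\circ-H\mathcal K=\mathbb R^n$, that is, the problem on $\mathcal K$ is feasible for every $c$.

**THEOREM 8.** *Let $H$ be nonsingular and satisfy (C2) on $\mathcal K$. The following are equivalent.*

(a) *$H$ satisfies (C1) on $\mathcal K$.*

(b) *$(A,H)$ is exact whenever $\mathcal K_A\supset\mathcal K$ and $d(\mathcal K_A,\mathcal K)$ is small enough.*

(c) *There are exact pairs $(A_k,H)$ with $\mathcal K_{A_k}\to\mathcal K$.*

*Proof.* Condition (C1) passes to larger cones. Condition (C2) passes to nearby cones, since a limit of unit vectors violating it would violate it on $\mathcal K$. So (a) implies (b) by Theorem 1. Taking initial segments of a dense sequence in $\Sigma$ as rows shows that (b) implies (c).

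Assume that (a) fails and that $\mathcal K_{A_k}\to\mathcal K$. We show that some $(A_k,H)$ is not exact. The vectors violating (C1) form an open set, so we may choose one, $v$, such that $g=-H^Tv\notin\pm\partial\mathcal K^\circ$. Note that $\langle g,v\rangle>0$. Fix $e\in\operatorname{int}\mathcal K$.

*Case 1: $g\in\pm\operatorname{int}\mathcal K^\circ$.* Choose the sign of $v$ so that $g\in\operatorname{int}\mathcal K^\circ$. Since $n\ge3$, there is a line through $g$ with direction orthogonal to $e$ and $v$. It meets $\mathcal K^\circ$ in a bounded segment, whose endpoints give

$$g=\alpha p+\beta p',\qquad\alpha,\beta>0,\qquad\langle p,v\rangle>0,\quad\langle p',v\rangle>0,$$

with distinct $p,p'\in\Sigma$.

By Lemma 5, there are facet-defining rows $a_1,a_2$ whose directions tend to $p,p'$. Their facets are distinct, so $\langle a_1,x\rangle/\langle a_2,x\rangle$ takes every positive value on $\operatorname{int}\mathcal K_{A_k}$. Hence some interior point $x$ satisfies

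$$\langle a_1,x\rangle a_1+\langle a_2,x\rangle a_2=\alpha\hat a_1+\beta\hat a_2.$$

In Lemma 7 take $J=\{1,2\}$. Then $N$ is empty and $\tilde v\to v$, so the lemma applies for large $k$.

*Case 2: $g\notin\pm\mathcal K^\circ$.* The line with direction $g$ through a point of $v^\perp\cap\operatorname{int}\mathcal K^\circ$ meets $\mathcal K^\circ$ in a bounded segment. Its endpoints give $p,p'\in\Sigma$ with

$$g=\alpha p-\beta p',\qquad\alpha,\beta>0,\qquad\langle p,v\rangle>0>\langle p',v\rangle.$$

Changing the sign of $v$ exchanges the roles of $p$ and $p'$.

By Lemma 5, there are sets $I_k,I_k'$ of rows whose cardinalities tend to infinity and whose directions tend uniformly to $p,p'$, respectively. Let $a$ be a shortest row in $I_k\cup I_k'$. Passing to a subsequence and using the symmetry, we may assume that $a\in I_k$.

Take $0\ne y\in\mathcal K$ orthogonal to $p'$. By smoothness, $\langle p,y\rangle>0$. Define

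$$x(s)=y-se,\qquad b_k(s)=\sum_i\max\{-\langle a_i,x(s)\rangle,0\}\,a_i.$$

For fixed $s<0$, $b_k(s)=0$ eventually. For fixed $s>0$ and large $k$, all rows are positive on $e$, and those in $I_k'$ give

$$\langle b_k(s),e\rangle\ge C_s|I_k'|\,\|a\|^2,$$

with $C_s>0$ independent of $k$. Thus $\|b_k(s)\|/\|a\|^2\to\infty$. By the intermediate value theorem there are $s_k\to0$ such that, with $x^k=x(s_k)$,

$$\sigma_k:=\|b_k(s_k)\|/\beta=\|a\|\langle a,x^k\rangle/\alpha>0.$$

In particular, $x^k\notin\mathcal K_{A_k}$.

In Lemma 7 take $x=x^k$ and let $J$ index only $a$. By Lemma 5(a), the directions of the rows in $N$, and hence that of $b_k(s_k)$, tend to $p'$. Therefore $r/\sigma_k\to\alpha p-\beta p'=g$ and $\tilde v/\sigma_k\to v$. The sign hypotheses of Lemma 7 hold for large $k$, so (c) fails. ∎

## 4. Problems in three-dimensional cones.

For $n=3$, condition (9) says that $\det H>0$, that $\langle y,Hy\rangle>0$ on the edges, and that $\langle a,H^{-1}a\rangle>0$ for the facet normals.

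### 4.1. A cone with four faces.

Let

$$A=\begin{pmatrix}1&1&0\\1&-1&0\\1&0&1\\1&0&-1\end{pmatrix},\qquad H=\begin{pmatrix}3&0&0\\0&-1&2\\0&-2&-1\end{pmatrix},\qquad c=\begin{pmatrix}-1\\-4\\9\end{pmatrix}.$$

Here $\det H=15$, $\langle y,Hy\rangle=1$ for the edges $y=(1,\pm1,\pm1)^T$, and $\langle a_i,H^{-1}a_i\rangle=2/15$. So the problem has a unique solution for every constant term.

Nevertheless, Lemma 2 applies with $J=\{1,2\}$, $N=\{4\}$, $v=(0,0,2)^T$, and $\bar x=(1,2,3)^T$, because

$$3a_1-a_2-2a_4=(0,4,2)^T=-H^Tv.$$

As $\rho\to\infty$ there are local minimizers whose values tend to 18, while the global minimum is zero.

### 4.2. Cones over regular polygons.

Let $\mathcal K_q$ have edges $(\cos(2\pi j/q),\sin(2\pi j/q),1)^T$, $j=1,\dots,q$. These are the cones of radius one in [1, section 4.4], and we describe them by their unit facet normals. They converge to the Lorentz cone.

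Let $H$ be the rotation by an angle $\phi\in(\pi/2,\pi)$ about the third axis. Unique solvability for such maps on the Lorentz cone itself is studied in [7]. On $\mathcal K_q$, condition (9) reduces to

$$1+\cos\phi>0,\qquad\cos^2(\pi/q)+\cos\phi>0.$$

For large $q$, the problem on $\mathcal K_q$ therefore has exactly one solution for every $c$.

Condition (C1) fails on the Lorentz cone at $v=(1,0,0)^T$. For large $q$, each neighborhood of $p_1$ or $p_2$ in Theorem 6 contains at least a fixed fraction of the normals. By (7), there are thus a vector $c$ and a constant $C>0$ such that, for $\rho=1$ and all large $q$, problem (2) has at least $Cq^2$ nonglobal local minimizers. Their complementarity gaps are bounded below by a positive constant independent of $q$.

## 5. Conclusions.

The quartic approach extends beyond monotone problems under (C1) and (C2). On a proper polyhedral cone, no weaker hypothesis on $H$ works for all descriptions. Under the assumptions of Theorem 8, no sequence of approximations of a smooth cone avoids (C1). The examples show that the failure can come from the reformulation alone, since the polyhedral problems may remain uniquely solvable.

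Smoothness cannot simply be dropped. The orthant with $A=I$ is exact for every $P$-matrix, including those that violate (C1). The corresponding class for the semidefinite cone remains to be determined. Also, for arbitrarily scaled rows we obtained spurious stationary points, and we do not know whether they can always be chosen to be local minimizers.
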